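\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Ndim}{\mbox{\rm N-dim}}

\title{The Margin Natarajan Dimension of M-SVMs with a Given Kernel:\\
Sublinear Growth and Saturation in the Number of Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guermeur bounded the Natarajan dimension with margin $\epsilon$ of a $Q$-category SVM by $O(Q^2\epsilon^{-2})$, whatever the kernel. We determine how far this can be improved once the kernel is given. For the spline and Mat\'ern kernels of integer order $s$ on an interval, the dimension is of exact order $Q^{\theta}\epsilon^{-1/s}$, with $\theta=\max\{1/(2s),1-2/s\}$, until it becomes comparable with $Q$. It then stops growing. On a cube of any dimension $n$, the exponent of $Q$ is less than one for Sobolev kernels, whereas for Gaussian kernels the growth is linear almost up to the ceiling $\epsilon^{-n/2}$. We also show that the bi-class capacity does not determine the exponent, and that the lemma used to remove the biases from the original bound is false.
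\end{abstract}

\section{Introduction}

The guaranteed risk of a multi-class support vector machine (M-SVM) can be expressed through its margin Natarajan dimension. This capacity measure was introduced by Guermeur \cite{Gue07a,Gue07b}, who bounded it by $\binom Q2(\Lambda_w\Lambda_{\Phi(\X)}/\epsilon)^2$. Here $2\Lambda_w$ bounds the distances between the $Q$ weight vectors, and $\Lambda_{\Phi(\X)}$ is the radius of the data in the feature space. The kernel enters through this radius only.

Later work has followed two routes. The first reduces the multi-class capacity to bi-class quantities or to norms \cite{Gue18,Lei19,AK24}. When every weight vector may have a norm of order one, the best resulting bounds on the sample complexity are linear in $Q$, up to logarithms. The second, due to Kontorovich and Weiss \cite{KW14}, uses the fact that only one category can win at each point. It gives an entropy bound $O(\epsilon^{-n}\ln(Q/\epsilon))$ for Lipschitz functions of $n$ variables, but draws no benefit from higher smoothness. Spline kernels were studied with three categories in \cite{SW07}. To our knowledge, the joint dependence on $Q$ and $\epsilon$ was not known for any of the usual nonparametric kernels.

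We obtain it, up to constant factors, for the kernels of the Sobolev spaces $W^{s,2}([0,1])$:
\begin{center}
\begin{tabular}{lll}
order & kernel & margin Natarajan dimension\\ \hline
$s=1$ & Laplace & $\min\{Q^{1/2}\epsilon^{-1},\ \epsilon^{-2}\}$\\
$s=2$ & cubic spline, Mat\'ern $3/2$ & $\min\{Q^{1/4}\epsilon^{-1/2},\ \epsilon^{-2/3}\}$\\
$s\ge3$ & Mat\'ern $s-1/2$ & $\min\{Q^{1-2/s}\epsilon^{-1/s},\ \epsilon^{-1/2}\}$
\end{tabular}
\end{center}
The exponents $\frac12,\frac14,\frac13,\frac12,\frac35,\dots$ of $Q$ are not monotone, because the extremal configuration changes between $s=2$ and $s=3$. The gain over both earlier routes is polynomial. For $s=3$ and $Q=\epsilon^{-1/2}$, they give $\epsilon^{-5/6}$ and $\epsilon^{-1}$ up to logarithms, while the true order is $\epsilon^{-1/2}$.

Section~\ref{sec:basic} sets the framework. Section~\ref{sec:regions} bounds the dimension, for every kernel, by the bi-class dimensions of the regions on which a single classifier has a large margin. Sections~\ref{sec:sobolev} and~\ref{sec:gauss} treat Sobolev and Gaussian kernels. Section~\ref{sec:risk} returns to the guaranteed risk and to the biases.

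\section{Basic bounds on the capacity of kernel machines}
\label{sec:basic}

Let $\kappa$ be a kernel on $\X$, let $H_\kappa$ be its reproducing kernel Hilbert space, and let $B$ be the unit ball of $H_\kappa$. For $Q\ge3$ and $g:\X\to\R^Q$, put $\Delta g_k=\frac12(g_k-\max_{l\ne k}g_l)$.

\begin{definition}[Margin Natarajan dimension \cite{Gue07a}]
A class $\Delta\mathcal G$ \emph{$\epsilon$-N-shatters} the points $x_1,\dots,x_N$ if there are categories $k_i\ne l_i$ and real \emph{witnesses} $b_i$ such that, for every $y\in\{-1,1\}^N$, some $g\in\mathcal G$ satisfies
\[
\Delta g_{k_i}(x_i)\ge b_i+\epsilon\ \text{ when }y_i=1,\qquad
\Delta g_{l_i}(x_i)\ge -b_i+\epsilon\ \text{ when }y_i=-1.
\]
The supremum of such $N$ is $\Ndim(\Delta\mathcal G,\epsilon)$. We write $D(Q,\epsilon)=\Ndim(\Delta(B^Q),\epsilon)$.
\end{definition}

The class $\bar{\mathcal H}$ of \cite[Theorem~3]{Gue07a} consists of the $h\in H_\kappa^Q$ with $\sum_kh_k=0$ and $\|h_k-h_l\|\le2\Lambda_w$. Adding one function to all the components does not change $\Delta h$, so
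\[
D(Q,\epsilon/\Lambda_w)\le\Ndim(\Delta\bar{\mathcal H},\epsilon)\le D(Q,\epsilon/(2\Lambda_w)).
\]
It is therefore enough to study $D$. In the same way, passing to an equivalent norm only affects $\epsilon$ by a constant factor.

\begin{definition}[Bi-class dimension of a set]
For $A\subset\X$, $d(A,\eta)$ is the fat-shattering dimension of $B$ on $A$. It is the supremum of the $N$ for which there are $x_1,\dots,x_N\in A$ and reals $t_i$ such that, for every $y\in\{-1,1\}^N$, some $f\in B$ satisfies $y_i(f(x_i)-t_i)\ge\eta$ for all $i$.
\end{definition}

The letters $c$ and $C$ denote positive constants which depend on the kernel only and may change from line to line. The sign $\asymp$ denotes equality up to such constants. For specific kernels we always assume $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le1/2$ depends on the kernel.

The first lemma localizes the radius-margin argument of \cite{BS99}.

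\begin{lemma}\label{lem:local}
Suppose that $A$ is covered by $a$ sets. Suppose that on each of them there is a linear space of dimension at most $r$ which approximates every $f\in B$ uniformly within $\zeta$. Then $d(A,\eta)\le ra+(r+1)\lfloor\zeta^2/\eta^2\rfloor$.
\end{lemma}

\begin{proof}
After discarding at most $ra$ points, split a shattered set into $p$ groups of $r+1$ points, each inside one covering set. Group $j$ supports a functional $\lambda_j(f)=\sum_xc_xf(x)$, with $\sum_x|c_x|=1$, which vanishes on the approximating space. Hence $\|\lambda_j\|\le\zeta$. Taking half the difference of the functions for $y$ and $-y$, we may assume that all $t_i$ are zero. For any signs $\sigma_j$, some $f\in B$ then has $\sigma_j\lambda_j(f)\ge\eta$ for all $j$. Averaging over the signs gives $p\eta\le\mathbb E\|\sum_j\sigma_j\lambda_j\|\le\zeta\sqrt p$.
\end{proof}

All our lower bounds first divide the points among pairs of categories, and then perturb each pair. A similar scheme is used for linear predictors in \cite{DSS12}.

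\begin{lemma}\label{lem:double}
Let $2q\le Q$ and $\Gamma>0$. Let $u_1,\dots,u_q\in\frac12B$, and let $A_1,\dots,A_q$ be disjoint finite sets. Suppose that for every $k$:
\begin{enumerate}
\item $u_k\ge u_j+\Gamma$ on $A_k$ for all $j\ne k$;
\item for every $y:A_k\to\{-1,1\}$, there is $f_k\in\frac12B$ with $yf_k\ge2\epsilon$ on $A_k$ and $|f_k|\le\Gamma$ on $\X$.
\end{enumerate}
Then $\Delta(B^Q)$ $\epsilon$-N-shatters $\bigcup_kA_k$ with zero witnesses.
\end{lemma}

\begin{proof}
Take as components the functions $u_k+f_k$ and $u_k-f_k$, and $Q-2q$ copies of $u_1$. At $x\in A_k$, the component $u_k+y(x)f_k$ is at least $u_k(x)+2\epsilon$. All the others are at most $u_k(x)$.
\end{proof}

\section{Bounding the dimension in terms of the margin regions}
\label{sec:regions}

\begin{definition}[Margin regions]
For $h\in B^Q$ and $\epsilon>0$, the \emph{regions} of $h$ are the disjoint sets $\X_k=\{x:\Delta h_k(x)\ge\epsilon\}$. We put
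\[
\Sigma(h)=\sum_{k=1}^Q d(\X_k,\epsilon/32).
\]
\end{definition}

Any point of $\X_k$ is shattered by the two functions $\pm(h_k-h_l)/2$, where $l\ne k$. Thus $\Sigma(h)$ is at least the number of nonempty regions.

\begin{theorem}\label{thm:regions}
There is an absolute constant $C$ such that, for every kernel and all $Q$ and $\epsilon$,
\[
D(Q,\epsilon)\le C\sup_{h\in B^Q}\Sigma(h).
\]
\end{theorem}

Each category is thus charged only for the part of the space where it wins. The difficulty comes from the witnesses: if $b_i>0$, the category $l_i$ need not win at $x_i$ under any of the shattering functions. We shall fix the scores of the $k_i$, and then assemble a new classifier under which the $l_i$ do win. Two published results are needed.

\begin{itemize}
\item \emph{Restricted invertibility} \cite[Theorem~2]{SS12}. If $v_1,\dots,v_a\in\R^r$ satisfy $\sum_iv_iv_i^T=\mathrm{Id}$, then some $\lfloor r/4\rfloor$ of them have a Gram matrix whose eigenvalues are all at least $r/(4a)$.
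\item \emph{The Gaussian waist inequality} (\cite{Gro03}, \cite[Theorem~1.1]{Kla17}). Let $1\le r\le N$. Every continuous map $\R^N\to\R^r$ has a fiber such that, for all $t>0$, the standard Gaussian measure of its $t$-neighborhood is at least that of the centered ball of radius $t$ in $\R^r$. For $t=\sqrt{2r}$, the latter is at least $1/2$ by Markov's inequality.
\end{itemize}

\begin{lemma}\label{lem:rank}
For every finite $A\subset\X$ and every $\eta>0$, there is a linear operator $P$ on $H_\kappa$, of rank at most $7d(A,\eta)$, such that $\sum_{x\in A}(f-Pf)(x)^2\le|A|\eta^2$ for all $f\in B$.
\end{lemma}

\begin{proof}
Let $\kappa_x=\kappa(x,\cdot)$ and $T=\sum_{x\in A}\kappa_x\otimes\kappa_x$. Let $P$ be the spectral projection of $T$ for the eigenvalues larger than $|A|\eta^2$. The inequality is immediate.

Suppose that $P$ has rank $r\ge1$. On its range, the vectors $v_x=T^{-1/2}P\kappa_x$ satisfy $\sum_xv_x\otimes v_x=\mathrm{Id}$. There is a set $S\subset A$ of size $\max\{1,\lfloor r/4\rfloor\}\ge r/7$ whose Gram matrix has all eigenvalues at least $|S|/|A|$. For $r\ge4$ this is restricted invertibility, and for $r\le3$ we take the longest vector. Any values $\pm\eta$ can therefore be prescribed for $\ps{u,v_x}$, $x\in S$, with $\|u\|^2\le|A|\eta^2$. The function $f=T^{-1/2}u$ belongs to $B$, and $f(x)=\ps{u,v_x}$. Hence $|S|\le d(A,\eta)$.
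\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
Let $M$ be the supremum, which we may assume finite, and take a nonempty $\epsilon$-N-shattered set. Exchanging $k_i$ and $l_i$ where necessary, assume $b_i\ge0$. By a random choice, there is a set $\mathcal L$ of categories such that $k_i\notin\mathcal L$ and $l_i\in\mathcal L$ for at least a quarter of the points. Keep only these, and call them $x_1,\dots,x_N$. The function $g=g^y$ associated with $y$ satisfies
\begin{equation}\label{eq:linear}
\begin{cases}
g_l(x_i)\le g_{k_i}(x_i)-2b_i-2\epsilon\ \text{ for all }l\in\mathcal L&\text{if }y_i=1,\\
g_{l_i}(x_i)\ge g_{k_i}(x_i)-2b_i+2\epsilon&\text{if }y_i=-1.
\end{cases}
\end{equation}
Both conditions are preserved by averaging. The sets $A_k=\{x_i:k_i=k\}$ lie in the regions of $g^{(1,\dots,1)}$. So $M\ge1$, and Lemma~\ref{lem:rank} gives operators $P_k$, of total rank at most $r=7M$, such that every $g\in B^Q$ satisfies
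\begin{equation}\label{eq:pin}
|g_{k_i}(x_i)-(P_{k_i}g_{k_i})(x_i)|\le\epsilon\quad\text{for all but at most $N/1024$ indices }i.
\end{equation}
Put $\delta=10^{-3}$. We assume $N\ge2r/\delta^3$ and derive a contradiction.

\emph{Fixing the scores of the $k_i$.} For $\xi\in\R^N$, let $\bar g(\xi)=\mathbb E g^y\in B^Q$, where the signs $y_i$ are independent with means $\max\{-1,\min\{1,\xi_i/\delta\}\}$. The map $\bar g$ is continuous. If $|\xi_i|\ge\delta$, then $\bar g(\xi)$ satisfies \eqref{eq:linear} at $i$ with $y_i=\operatorname{sign}\xi_i$. Apply the waist inequality to $\xi\mapsto(P_k\bar g_k(\xi))_k$, and let $(z_k)_k$ be the value of this map on the fiber obtained.

Let $\xi$ be a standard Gaussian vector. With probability at least $1/2$, it is within $\sqrt{2r}$ of a point $\xi'$ of the fiber. Then $|\xi_i-\xi_i'|>\delta$ for at most $2r/\delta^2\le\delta N$ indices. With probability at least $3/4$, by Markov's inequality, $|\xi_i|<2\delta$ for at most $8\delta N$ indices. Since $\operatorname{sign}\xi$ is uniform, it takes at least $2^{N-2}$ values on the intersection of the two events.

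Put $t_i=z_{k_i}(x_i)-2b_i$. For each of these sign vectors $y$, \eqref{eq:linear} and \eqref{eq:pin} show that $g=\bar g(\xi')$ satisfies
\begin{equation}\label{eq:fixed}
\max_{l\in\mathcal L}g_l(x_i)\le t_i-\epsilon\ \text{ if }y_i=1,\qquad
g_{l_i}(x_i)\ge t_i+\epsilon\ \text{ if }y_i=-1,
\end{equation}
outside an exceptional set of at most $N/100$ indices. There are at most $2^{0.081N}$ possible exceptional sets. For one of them, the corresponding vectors $y$ have at least $2^{0.909N-2}$ distinct restrictions to its complement. This exceeds $2^{0.812N}\ge\sum_{j\le N/4}\binom Nj$. By Sauer's lemma \cite{Sau72}, there is a set $S$ of more than $N/4$ indices on which every sign vector is realized, in the sense of \eqref{eq:fixed}, by some $g\in B^Q$.

\emph{Assembling a classifier.} For $l\in\mathcal L$, take a function realizing the sign vector which equals $-1$ exactly where $l_i=l$, and let $h_l$ be its $l$th component. For $j\notin\mathcal L$, let $h_j$ be any component with index in $\mathcal L$ of a function realizing $(1,\dots,1)$. For $i\in S$ we have $h_{l_i}(x_i)\ge t_i+\epsilon$, and all other components of $h(x_i)$ are at most $t_i-\epsilon$. So the set $\{x_i:i\in S,\ l_i=l\}$ lies in the $l$th region of $h$. By \eqref{eq:fixed}, it is also shattered by $B$ at scale $\epsilon$. Therefore $N/4<|S|\le\Sigma(h)\le M$, a contradiction.
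\end{proof}

In the applications we fix $h$, denote by $q$ the number of its nonempty regions, and partition $\X$ into cubic \emph{cells} of side $\tau$. In every nonempty intersection of a region $\X_k$ with a cell we choose one \emph{marked point}, and give it the label $k$. The number of marked points is denoted by $I$.

\section{Margin Natarajan dimension for Sobolev kernels}
\label{sec:sobolev}

Let $\X=[0,1]^n$ and $H_\kappa=W^{s,2}(\X)$, where $s>n/2$ is an integer. Up to equivalence of norms, this is the space of the Mat\'ern kernel with parameter $s-n/2$ \cite{Wen05}. On a cube $J$ of side $\ell$, the Sobolev and Bramble--Hilbert inequalities give a polynomial $P$ of degree less than $s$ with
\begin{equation}\label{eq:BH}
\sup_J|f-P|\le C\ell^{s-n/2}\|\nabla^sf\|_{L_2(J)}.
\end{equation}
Lemma~\ref{lem:local} therefore yields
\begin{equation}\label{eq:marked}
\Sigma(h)\le C\bigl(I+q\tau^{2s-n}\epsilon^{-2}\bigr).
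\end{equation}
We write $e_k(J)=\|\nabla^sh_k\|_{L_2(J)}^2$, so that $e_k(\X)\le1$.

For the lower bounds, fix a smooth $\psi:\R^n\to[0,1]$ supported in $(-\frac12,\frac12)^n$, with $\psi(0)=1$. If $p\ge1$ and $A$ lies in a translate of $p^{-1}\mathbb Z^n$, the functions
\begin{equation}\label{eq:bump}
f=2\epsilon\sum_{z\in A}\pm\psi(p(\cdot-z))\qquad\text{satisfy}\qquad |f|\le2\epsilon,\quad\|f\|^2\le C\epsilon^2|A|p^{2s-n}.
\end{equation}
They will serve as the $f_k$ of Lemma~\ref{lem:double}, with $\Gamma=2\epsilon$.

\subsection{The exact order on an interval}

\begin{theorem}\label{thm:spline}
Let $n=1$ and $s\ge1$. Put $\theta=\max\{1/(2s),1-2/s\}$ and $\alpha=1/(s(1-\theta))$. For all $Q\ge3$,
\[
D(Q,\epsilon)\asymp\min\{Q^\theta\epsilon^{-1/s},\ \epsilon^{-\alpha}\}.
\]
The lower bound is attained with zero witnesses.
\end{theorem}

\begin{proof}[Proof of the lower bound]
For $s\le2$, let $q=\lfloor Q/2\rfloor$. Split $\{1/p,\dots,p/p\}$ into $q$ sets $A_k$ of size at most $p/q+1$. Let $u_k$ be the function \eqref{eq:bump} for $A_k$, with all signs positive. All squared norms are at most $C\epsilon^2(p^{2s}/q+p^{2s-1})$. So Lemma~\ref{lem:double} applies with
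$p\asymp\min\{(\sqrt q/\epsilon)^{1/s},\epsilon^{-2/(2s-1)}\}$, which is the required order.

For $s\ge3$, let $q=\min\{\lfloor Q/2\rfloor,\lfloor c\epsilon^{-1/2}\rfloor\}$ and $p=\lfloor(c^2/(\epsilon q^2))^{1/s}\rfloor\ge1$. For $0\le k<q$, put
\[
u_k(x)=\epsilon q^2\cos\bigl(2\pi(px-k/q)\bigr),\qquad A_k=\{(i+k/q)/p:0\le i<p\}.
\]
On $A_k$, for $j\ne k$, we have $u_k-u_j\ge2\epsilon q^2\sin^2(\pi/q)\ge8\epsilon$. The norms of $u_k$ and of the functions \eqref{eq:bump} are at most $C\epsilon q^2p^s\le Cc^2\le1/2$, if $c$ is small. Lemma~\ref{lem:double} gives $qp\asymp q^{1-2/s}\epsilon^{-1/s}$ shattered points.
\end{proof}

The upper bound rests on the fact that every change of winner forces a jump in the slope.

\begin{lemma}\label{lem:kink}
Let $J$ be an interval and let $(f_k)$ be a finite family in $W^{2,2}(J)$. Let $x_1<\dots<x_p$ be points of $J$ with labels $a_i$, such that $f_{a_i}(x_i)\ge f_k(x_i)+2\epsilon$ for $k\ne a_i$. The number $\nu$ of indices with $a_{i+1}\ne a_i$ satisfies
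\[
4\epsilon\nu^2\le|J|\Bigl(2\max_k\sup_J|f_k'|+\int_J\max_k|f_k''|\Bigr).
\]
\end{lemma}

\begin{proof}
If $a_{i+1}\ne a_i$, then $f_{a_{i+1}}'-f_{a_i}'\ge4\epsilon/(x_{i+1}-x_i)$ at some point of $(x_i,x_{i+1})$. Consider the function which starts as $f_{a_1}'$ and switches from $f_{a_i}'$ to $f_{a_{i+1}}'$ at each of these points. By the Cauchy--Schwarz inequality, its jumps add up to at least $4\epsilon\nu^2/|J|$. Their sum also equals its total increment minus the integral of its derivative between the jumps.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:spline}]
By Theorem~\ref{thm:regions}, it is enough to prove, for $q\ge1$, that
\begin{equation}\label{eq:goal}
\Sigma(h)\le Cq^\theta\epsilon^{-1/s}.
\end{equation}
Indeed $q\le\Sigma(h)$, so \eqref{eq:goal} also gives $q\le C\epsilon^{-\alpha}$, and then $\Sigma(h)\le C\epsilon^{-\alpha}$. From now on we ignore the categories whose regions are empty. Let $\tau$ be the largest power of two not exceeding $(\epsilon/\sqrt q)^{1/s}$. By \eqref{eq:marked}, $\Sigma(h)\le C(I+1/\tau)$, so it remains to bound $I$.

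\emph{The case $s=1$.} Two consecutive marked points of one cell have distinct labels $a$ and $b$. On the interval $J$ between them, $h_a-h_b$ varies by at least $4\epsilon$. Hence $e_a(J)+e_b(J)\ge8\epsilon^2/\tau$. These intervals have disjoint interiors, so $I\le1/\tau+q\tau/(8\epsilon^2)\le2/\tau$.

\emph{The case $s=2$.} We have $|h_k'|\le C$ and $\int\max_k|h_k''|\le\sqrt q$. By Lemma~\ref{lem:kink}, the marked points change label at most $Cq^{1/4}\epsilon^{-1/2}$ times. Consecutive points with equal labels lie in different cells, so $I\le C/\tau$.

\emph{The case $s\ge3$.} Now $|h_k'|,|h_k''|\le C$. Lemma~\ref{lem:kink}, applied to one point of each region, gives $q\le C\epsilon^{-1/2}$. Let $\rho$ be the largest power of two not exceeding $\min\{1,(\epsilon q^2)^{1/s}\}$. Then
\begin{equation}\label{eq:rho}
1\le\rho/\tau\le2q,\qquad \sqrt{\rho^{s-2}/\epsilon}\le q/\rho\le Cq^{1-2/s}\epsilon^{-1/s}.
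\end{equation}
The idea is that categories which win in the same intervals must cross each other often. Their differences then have small curvature, and Lemma~\ref{lem:kink} limits their alternations. We organize this by a stopping time in the manner of \cite{BS67}, and by a count similar to those for Davenport--Schinzel sequences \cite{SA95}.

\emph{Step 1: roots and forks.} We consider only dyadic intervals of length between $\tau$ and $\rho$, half-open except at the point $1$. Call $J$ \emph{$k$-light} if $e_k(J)\le\rho^{3/2}|J|^{-1/2}$. Subintervals of a $k$-light interval are $k$-light. At most $2^{-j/2}/\rho$ intervals of length $2^{-j}\rho$ are not $k$-light.

The \emph{$k$-roots} are the maximal intervals which are either $k$-light or cells. They partition $[0,1]$. Each has length $\rho$ or is a half of an interval that is not $k$-light, so there are at most $8/\rho$ of them. A \emph{$k$-fork} is an interval, contained in a $k$-root, both halves of which contain a marked point with label $k$. A cell is never a fork, so every $k$-fork is $k$-light.

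Within a $k$-root, the marked points with label $k$ are the leaves of a binary tree whose internal nodes are the $k$-forks. Call such a point \emph{deep} if it lies in at least $s-1$ of these forks. At most $2^{s-2}$ leaves of the tree are not deep. In total, at most $Cq/\rho$ marked points are not deep.

\emph{Step 2: types.} For a deep point with label $k$, let $J_1\supsetneq\dots\supsetneq J_{s-2}$ be the $s-2$ largest $k$-forks containing it, and let $K$ be the half of $J_{s-2}$ containing it. Its \emph{type} is $(J_1,\dots,J_{s-2},K)$.

Fix a type, and write $|J_{s-2}|=2^{-t}\rho$. Let $K_j$ be the half of $J_j$ disjoint from $K$. The intervals $K_1,\dots,K_{s-2},K$ are pairwise disjoint. Every label $a$ occurring with this type has a marked point in each $K_j$, and at least two in $K$. Let $U_a$ be the convex hull of its marked points in $K$.

Suppose that a point of this type with label $b\ne a$ lies in $U_a$, and put $f=h_b-h_a$. Then $f$ is negative at both ends of $U_a$ and positive at that point, so it has two zeros in $U_a$. It also has a zero in each $K_j$. Thus it has at least $s+1-j$ zeros in $J_j$. By Rolle's theorem, $f^{(s-j)}$ vanishes somewhere in $J_j$, and $f'$ vanishes somewhere in $U_a$. Since $J_1$ is light for both $a$ and $b$,
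\[
\sup_{J_1}|f^{(s-1)}|\le|J_1|^{1/2}\|f^{(s)}\|_{L_2(J_1)}\le2\rho^{3/4}|J_1|^{1/4}.
\]
For $2\le j\le s-2$ we have $\sup_{J_j}|f^{(s-j)}|\le|J_j|\sup_{J_{j-1}}|f^{(s-j+1)}|$. It follows that, on $U_a$,
\begin{equation}\label{eq:curv}
|f''|\le\lambda_t:=2^{1-t/4}\rho^{s-2},\qquad|f'|\le\lambda_t|U_a|.
\end{equation}

\emph{Step 3: counting.} Apply Lemma~\ref{lem:kink} to the points of the fixed type in $U_a$, with the functions $h_b-h_a$ for the labels $b$ of these points. By \eqref{eq:curv}, the label changes at most $|U_a|\sqrt{\lambda_t/\epsilon}$ times. Let $n_a\ge1$ be the number of multiples of $\tau$ in $U_a$. Consecutive points with equal labels lie in different cells. So $U_a$ contains at most $|U_a|\sqrt{\lambda_t/\epsilon}+2n_a$ points of this type.

Choose a minimal subfamily of the intervals $U_a$ with the same union. It covers every point of this type, and covers no point of $K$ more than twice. The number of points of this type is therefore at most
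\[
2|K|\sqrt{\lambda_t/\epsilon}+8|K|/\tau.
\]
For a given $t$, the lengths of the possible intervals $K$ add up to at most one. Each $K$ belongs to at most $(t+1)^{s-3}$ types, since the $J_j$ are among its dyadic ancestors. Finally $t\le\log_2(2q)$. Summing over the types and using \eqref{eq:rho}, we get
\[
I\le\frac{Cq}{\rho}+C\sum_{t\le\log_2(2q)}(t+1)^{s-3}\Bigl(2^{-t/8}\frac q\rho+\frac1\tau\Bigr)
\le C\bigl(q^{1-2/s}+q^{1/(2s)}\ln^{s-2}(2q)\bigr)\epsilon^{-1/s}.
\]
Since $1/(2s)<1-2/s$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Higher dimensions}

The growth remains polynomially sublinear on every cube. The natural guess for the exponent would be $\max\{n/(2s),1-2/s\}$, but an arithmetic example shows that it is wrong in general.

\begin{theorem}\label{thm:cube}
For all integers $n\ge1$ and $s>n/2$, there is $\theta<1$ such that $D(Q,\epsilon)\le CQ^\theta\epsilon^{-n/s}$. If $n,s\ge3$, every such exponent satisfies
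\[
\theta\ge\frac{n-2}{n-1+4/(s-2)}.
\]
The right side exceeds $\max\{n/(2s),1-2/s\}$ when $n=s\ge7$.
\end{theorem}

\begin{proof}
\emph{A crude count.} Let $W$ be a cube of side $\ell$, let $\phi\in H_\kappa$ and let $M\ge2$. Consider the categories $k$ whose regions meet $W$, and for which $\sup_W|h_k-\phi|$ and $\ell^{s-n/2}\|\nabla^s(h_k-\phi)\|_{L_2(W)}$ are both at most $M\epsilon$. There are at most $M^C$ of them. Indeed, by \eqref{eq:BH} we can cut $W$ into $M^C$ subcubes on which each $h_k-\phi$ is within $\epsilon/2$ of a polynomial of degree less than $s$. The categories whose regions meet one subcube give $\epsilon$-separated polynomials, in a ball of radius $2M\epsilon$ of a normed space of fixed dimension. A volume comparison bounds their number by $M^C$. Taking $W=\X$ and $\phi=0$ gives $q\le\epsilon^{-C}$.

\emph{Upper bound.} Let $T=\lfloor q^c\rfloor$, with $c$ small. If $T\le1$, then $q$ is bounded, and \eqref{eq:marked} with $\tau\asymp\epsilon^{1/s}$ suffices. Otherwise put $\mu=T^{-n-1}$ and $L=\lceil C_1\mu^{-2(s-1)}\rceil$, with $C_1$ large. For $c$ small enough, $L\le\epsilon^{-1/s}$. We can thus tile $\X$ by cubic \emph{windows} of side $\ell=L\tau$, each made of $L^n$ cells of side $\tau\asymp\epsilon^{1/s}/T$.

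For each $k$, the inequality $e_k(W)>\ell^n/\mu$ holds in at most a fraction $\mu$ of the windows. Discard these pairs $(k,W)$, and those for which $\X_k$ meets fewer than $\mu L^n$ cells of $W$. They account for at most $2\mu q\tau^{-n}$ marked points.

Fix $W$. Among the remaining categories, choose a maximal family in which any two share fewer than $\mu^2L^n/4$ cells of $W$. By Bonferroni's inequality it has fewer than $2/\mu$ members. Every remaining category $k$ shares at least $\mu^2L^n/4$ cells with some member $a$, and $f=h_k-h_a$ has a zero in each of these cells. Moreover,
\[
\ell^{s-n/2}\|\nabla^sf\|_{L_2(W)}\le2\ell^s\mu^{-1/2}\le T^C\epsilon.
\]
Let $P$ be the polynomial given by \eqref{eq:BH} on $W$. Its gradient is at most $C\ell^{-1}\sup_W|P|$. So on the union $E$ of the shared cells, $|P|\le T^C\epsilon+CL^{-1}\sup_W|P|$. The Remez inequality \cite{BG73} states that $\sup_W|P|\le(4n|W|/|E|)^{s-1}\sup_E|P|$. For $C_1$ large, it gives $\sup_W|P|\le T^C\epsilon$, and hence $\sup_W|f|\le T^C\epsilon$.

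By the crude count with $\phi=h_a$, at most $T^C$ categories remain in $W$. Thus $I\le(2\mu q+T^C)\tau^{-n}$, and \eqref{eq:marked} gives $\Sigma(h)\le C(q/T+T^C)\epsilon^{-n/s}$. The exponent $C$ does not depend on $c$. For $c$ small, this is at most $Cq^{1-c}\epsilon^{-n/s}$, and Theorem~\ref{thm:regions} applies.

\emph{Lower bound.} Let $H$ be a large integer, $p=\lceil H^{4/(s-2)}\rceil$ and $\epsilon=cp^{-s}$. As in Behrend's construction \cite{Beh46}, choose a set $V\subset\{1,\dots,H\}^n$ of $\lceil H^{n-2}/n\rceil$ vectors with a common squared norm $R\le nH^2$. For $v\in V$ and integers $0\le b<nHp$, put $t_{v,b}(x)=p\ps{v,x}-b$ and
\[
u_{v,b}=16R\epsilon\,t_{v,b}(1-t_{v,b}),\qquad
A_{v,b}=\Bigl\{\frac1p\Bigl(z+\frac v{4R}\Bigr):z\in\{0,\dots,p-1\}^n,\ \ps{v,z}=b\Bigr\}.
\]
On $A_{v,b}$ we have $t_{v,b}=1/4$. For any other pair $(v',b')$, the value $t=t_{v',b'}$ there is an integer plus $\ps{v,v'}/(4R)\in(0,1/4]$. If the integer is nonzero, then $t(1-t)\le0$. If it is zero, then $v'\ne v$, so $t\le1/4-1/(4R)$. In both cases $u_{v,b}-u_{v',b'}\ge2\epsilon$.

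The norms of the $u_{v,b}$ and of the functions \eqref{eq:bump} are at most $C\epsilon(H^4p^2+p^s)\le1/2$. Lemma~\ref{lem:double} gives $|V|p^n\ge cH^{n-2}\epsilon^{-n/s}$ shattered points with $Q\le CH^{n-1+4/(s-2)}$ categories. Now let $H\to\infty$.
\end{proof}

\section{Margin Natarajan dimension for Gaussian kernels}
\label{sec:gauss}

Let $\X=[-1,1]^n$ and $\kappa(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$. For $0<t\le1$, put
\[
G(t)=\Bigl(\frac{\ln(16/t)}{\ln\ln(16/t)}\Bigr)^n.
\]

\begin{theorem}\label{thm:gauss}
With $Q_*=\min\{Q,\epsilon^{-n/2}\}$,
\[
c\,Q_*\,G(\epsilon Q_*^{2/n})\le D(Q,\epsilon)\le C\min\{Q\,G(\epsilon),\ \epsilon^{-n/2}\}.
\]
The lower bound is attained with zero witnesses. In particular, $D(Q,\epsilon)\asymp\epsilon^{-n/2}$ for $Q\ge\epsilon^{-n/2}$. For each $\delta>0$, $D(Q,\epsilon)\asymp Q\,G(\epsilon)$ for $Q\le\epsilon^{-(1-\delta)n/2}$, with constants that also depend on $\delta$.
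\end{theorem}

\begin{proof}
Let $\omega(x)=\exp(-|x|^2/(2\sigma^2))$ and $\omega_0=\min_\X\omega$. The functions $\omega(x)x^\beta/(\sigma^{|\beta|}\sqrt{\beta!})$, $\beta\in\mathbb N^n$, form an orthonormal basis of $H_\kappa$ \cite{SHS06}.

\emph{Upper bounds.} By the Cauchy--Schwarz inequality, keeping only the terms with $|\beta|<p$ changes $f\in B$ by at most $((n/\sigma^2)^p/p!)^{1/2}$. This is less than $\epsilon/32$ for some $p$ with $p^n\le CG(\epsilon)$. Lemma~\ref{lem:local} gives $\Sigma(h)\le CQ\,G(\epsilon)$.

The gradients and Hessians of the functions of $B$ are bounded in norm by a constant $R$. On cells of a suitable side $\tau\asymp\sqrt\epsilon$, these functions are therefore within $\epsilon/64$ of affine functions. Lemma~\ref{lem:local} gives $\Sigma(h)\le(n+1)I$. At the cost of a factor $2^n$, keep only the marked points in one parity class of cells. Points with equal labels are then at distance at least $\tau$. The functions $\phi_k=h_k+(R+1)|x|^2/2$ are $1$-strongly convex. For distinct marked points $x,x'$ with labels $k,l$, it follows that
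\[
\ps{\nabla\phi_k(x)-\nabla\phi_l(x'),x-x'}\ge|x-x'|^2+(h_k-h_l)(x)+(h_l-h_k)(x')\ge\min\{\tau^2,4\epsilon\}.
\]
As in Dudley's approximation of convex bodies \cite{Dud74}, consider the points $x+\nabla\phi_k(x)$. They are $c\sqrt\epsilon$-separated and lie in a bounded subset of $\R^n$. Hence $I\le C\epsilon^{-n/2}$. Theorem~\ref{thm:regions} now gives both upper bounds.

\emph{Lower bound.} Let $w=\max\{1,\lfloor cQ_*^{1/n}\rfloor\}$, so that $w^n\asymp Q_*$ and $2w^n\le Q$. Let $V\subset[-\frac12,\frac12]^n$ be a grid of $w^n$ points with spacing $1/w$. For $p\ge2$, let $T_p$ be the Chebyshev polynomial of degree $p$, and let $T(x)=(T_p(x_1),\dots,T_p(x_n))$. For $v\in V$, put
\[
A_v=T^{-1}(v),\qquad\Gamma=2\epsilon(2p^2)^n/\omega_0,\qquad u_v=-\Gamma w^2\,\frac{\omega}{\omega_0}\,|T-v|^2.
\]
The first condition of Lemma~\ref{lem:double} holds. The set $A_v$ is a product grid of $p^n$ points. In coordinate $j$, the Lagrange polynomial of a node $z$ is $(T_p(x)-v_j)/(T_p'(z)(x-z))$. It is bounded by $2p$ on $[-1,1]$, since $|T_p'|\le p^2$ and $|T_p'(z)|\ge p\sqrt{1-v_j^2}\ge p/2$. Interpolate the values $\pm2\epsilon/\omega_0$ on $A_v$ by tensor products of these polynomials, and multiply by $\omega$. This gives $f_v$ with the prescribed signs, with $|f_v|\ge2\epsilon$ on $A_v$ and $|f_v|\le\Gamma$ on $\X$.

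If a polynomial $P$ has degree at most $2p$ in each variable, its coefficients are at most $C^p\sup_\X|P|$. Hence $\|\omega P\|\le p^{Cp}\sup_\X|P|$, and all our norms are at most $\epsilon w^2p^{C_0p}$ for some constant $C_0$. Take the largest $p$ for which this is at most $1/2$. If $c$ and $\epsilon_0$ are small, then $p\ge2$. Since $w^2\le Q_*^{2/n}$, the number $p^n$ is at least a constant multiple of $G(\epsilon Q_*^{2/n})$. Lemma~\ref{lem:double} gives $w^np^n$ shattered points.
\end{proof}

\section{Consequences for the guaranteed risk}
\label{sec:risk}

Let $R(h)$ be the probability of error of $h$. Let $R_{\gamma,s_m}(h)$ be the fraction of an $m$-sample on which $\Delta h_Y(X)<\gamma$, where $0<\gamma\le1$. Truncating the margins at $\pm\gamma$ does not increase the margin Natarajan dimension. Theorems~1 and~2 of \cite{Gue07a} thus give, with probability at least $1-\delta$,
\[
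\sup_{h\in B^Q}\bigl(R(h)-R_{\gamma,s_m}(h)\bigr)\le C\sqrt{\frac{D(Q,\gamma/24)\ln^2(mQ)+\ln(2/(\gamma\delta))}{m}}.
\]
Since our lower bounds have zero witnesses, the usual random-label argument gives a converse.

\begin{proposition}
Suppose that $\Delta(B^Q)$ $\gamma$-N-shatters $N$ points with zero witnesses. Then there is a distribution such that, for all $m$,
\[
\mathbb E\sup_{h\in B^Q}\bigl(R(h)-R_{\gamma,s_m}(h)\bigr)\ge\tfrac12(1+3m/N)^{-1/2}.
\]
\end{proposition}

\begin{proof}
Draw $x_i$ uniformly, and then its category uniformly from $\{k_i,l_i\}$. Every $h$ has risk at least $1/2$. Let $Z_i$ be the difference between the counts of the two categories at $x_i$. A function which follows the majority at each point has empirical margin risk $\frac12-\frac1{2m}\sum_i|Z_i|$. With $\mu=m/N$, we have $\mathbb EZ_i^2=\mu$ and $\mathbb EZ_i^4\le\mu+3\mu^2$. H\"older's inequality gives $\mathbb E|Z_i|\ge\mu(1+3\mu)^{-1/2}$.
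\end{proof}

Wherever Theorems~\ref{thm:spline} and~\ref{thm:gauss} give the order of $D$, the best possible control term for $m\ge D$ is therefore $\sqrt{D/m}$, up to logarithmic factors. No other capacity measure can improve the exponents.

Guermeur \cite{Gue07a} argued that the multi-class theory is not a direct extension of the bi-class one. The next example makes this precise: a perturbation of rank one keeps the order of the bi-class dimension at every scale, and yet changes the exponent of $Q$.

\begin{proposition}
Let $\kappa_s$ be the kernel of Theorem~\ref{thm:spline}, and let $\kappa((x,t),(x',t'))=\kappa_s(x,x')+tt'$ on $[0,1]^2$. Both kernels have $d(\X,\epsilon)\asymp\epsilon^{-1/s}$. For $\kappa$, however, $D(Q,\epsilon)\asymp Q\epsilon^{-1/s}$ whenever $Q\le\epsilon^{-1/2}$.
\end{proposition}

\begin{proof}
The functions of $H_\kappa$ have the form $f(x)+wt$. For both kernels, the upper bound on $d$ follows from Lemma~\ref{lem:local} and \eqref{eq:BH}, by cutting the range of $x$ into intervals of length $c\epsilon^{1/s}$. The lower bound on $d$ follows from \eqref{eq:bump}. Theorem~\ref{thm:regions} then bounds $D$ from above.

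For the lower bound on $D$, take $q=\max\{1,\lfloor cQ\rfloor\}$ and $p=\lfloor c\epsilon^{-1/s}\rfloor$. For $v\in\{1/q,\dots,q/q\}$, let $u_v=2\epsilon q^2(2vt-v^2)$ and $A_v=\{(i/p,v):1\le i\le p\}$. Lemma~\ref{lem:double} applies, with the functions \eqref{eq:bump} of the variable $x$.
\end{proof}

A bias is also a single additional feature, and it can have the same effect. Let $\mathcal H$ be the class $\bar{\mathcal H}$ with biases $\mathbf b\in[-\beta,\beta]^Q$ of sum zero added. Let $\Delta^*h(x)$ be the vector equal to $\max_k\Delta h_k(x)$ at a winning category, and to its opposite at all the others. Let $\Delta^*_\gamma h$ be its truncation at $\pm\gamma$. Write $\mathcal N^{(p)}_{\infty,\infty}(\epsilon,\cdot,m)$ for the largest proper covering number, by open balls of the supremum norm, on $m$ points. Lemma~1 of \cite{Gue07a} asserts that, for $0<\epsilon\le\gamma\le1$,
\begin{equation}\label{eq:false}
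\mathcal N^{(p)}_{\infty,\infty}(\epsilon,\Delta^*_\gamma\mathcal H,m)\le
\bigl(2\lceil\beta/\epsilon\rceil+1\bigr)^Q\,
\mathcal N^{(p)}_{\infty,\infty}(\epsilon/2,\Delta^*\bar{\mathcal H},m).
\end{equation}
We keep the constraint on the weights under which that lemma is applied. Without it, the right side is infinite.

\begin{proposition}
Let $Q$ be even, $\Lambda_w=\beta=\gamma=1$ and $m=Q^2/2$. For the linear kernel on a subset of the unit ball of $\R^Q$, and a suitable $\epsilon$, the left side of \eqref{eq:false} is at least $2^{Q^2/2}$ and the right side is $2^{O(Q\ln Q)}$. Thus \eqref{eq:false} fails for large $Q$.
\end{proposition}

\begin{proof}
Let $\X=\{te_j:0\le t\le1,\ 1\le j\le Q\}$, where the $e_j$ are the coordinate vectors. Put $q=Q/2$, $a=1/(3\sqrt Q)$ and $\epsilon=a/(2q^3)$. For $v\in\{1/q,\dots,q/q\}$ and $y_v\in\{-1,1\}^Q$, put
\[
u_v(x)=a\bigl(2v\textstyle\sum_jx_j-v^2\bigr),\qquad f_v(x)=aq^{-2}\ps{y_v,x},\qquad A_v=\{ve_1,\dots,ve_Q\}.
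\]
The affine functions $u_v\pm f_v$ have weights of norm at most one and biases in $[-a,0]$. After their mean is subtracted, they form an element of $\mathcal H$. The proof of Lemma~\ref{lem:double}, with $\Gamma=aq^{-2}$, shows that they $\epsilon$-N-shatter the $m$ points of $\bigcup_vA_v$ with zero witnesses. This gives $2^m$ elements of $\Delta^*_\gamma\mathcal H$ at mutual distances at least $2\epsilon$.

Without biases, $\Delta^*\bar h(te_j)=t\Delta^*\bar h(e_j)$. Each vector $\Delta^*\bar h(e_j)$ is determined by a category and a margin in $[0,1]$. Group the margins into half-open intervals of length $\epsilon/2$, and choose one function for each combination that occurs. This gives a proper $\epsilon/2$-net with at most $(Q(2/\epsilon+1))^Q$ elements. Since $1/\epsilon=O(Q^{7/2})$, the claim follows.
\end{proof}

The rate $\ln(m)\,m^{-1/2}$ announced in \cite{Gue07a} is not affected, because bounded biases can be absorbed by replacing $\kappa$ with $\kappa+1$. What fails is the claim that they add only $O(Q\ln(\beta/\epsilon))$ to the entropy.

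\section{Conclusions and future work}

The margin Natarajan dimension of an M-SVM is controlled by the way a single classifier can share the space among its categories. This gives its exact order for all Sobolev kernels of integer order on an interval, and for Gaussian kernels in every dimension outside a transition range. Three questions remain open. For Sobolev kernels with $n\ge2$, Theorem~\ref{thm:cube} does not identify the exponent of $Q$, and its example suggests that the answer depends on incidence geometry. For Gaussian kernels with $\epsilon^{-n/2+o(1)}\le Q<\epsilon^{-n/2}$, our bounds may differ by a factor polylogarithmic in $1/\epsilon$. Finally, logarithmic factors still separate the upper and lower bounds on the guaranteed risk.

\end{document}
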